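# ON MULTIOBJECTIVE PROGRAMMING WITH A CONTINUUM OF SWITCHING CONSTRAINTS: FINITE SWITCHING IN THE REGULAR ANALYTIC CASE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonsmooth multiobjective control problems in which switching constraints are imposed at every instant. The dynamics are control-affine, the running costs are strongly convex in the control with quadratic growth, and the terminal state is free. All data are real analytic except the terminal costs, which are locally Lipschitz. Under a first-order linear independence condition, we show that M-stationarity is not a necessary optimality condition, and that weak stationarity together with an energy balance is. Our main result is that every arc satisfying these two conditions, optimal or not, is piecewise analytic and switches only finitely many times. In particular, $H^1$-regularized switching controls of analytic ordinary differential systems with free terminal state do not chatter.

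**Keywords.** Chattering; Multiobjective programming; Piecewise analyticity; Stationarity; Switching constraints.

**2020 Mathematics Subject Classification.** 90C29, 90C34, 49K15, 49N60.

## 1. INTRODUCTION

This paper is about the following program, whose switching constraints are indexed by $T=[0,1]$:

$$
\begin{cases}
\min & f(x,v)=(f_1(x,v),\dots,f_m(x,v)),\\
\text{s.t.} & \dot x=b(t,x)+B(t,x)v,\quad x(0)=x_0,\\
& g(t,x(t))\le 0,\quad h(t,x(t))=0,\quad \forall t\in T,\\
& G_i(t,x(t))H_i(t,x(t))=0,\quad \forall t\in T,\ \forall i\in\{1,\dots,l\}.
\end{cases}\tag{1.1}
$$

Here $x\in H^1(T;\mathbb R^n)$, $v\in L^2(T;\mathbb R^d)$, and

$$f_j(x,v)=\varphi_j(x(1))+\int_0^1L_j(t,x,v)\,dt$$

with $\varphi_j$ locally Lipschitz. The model case is a system whose input $u$ may have at most one nonzero component at a time, with a term $\varepsilon\int|\dot u|^2$ in each objective. One then includes $u$ in the state and puts $v=\dot u$. Sobolev regularization of this kind is used in [4, 5] to obtain existence of solutions.

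Programs with finitely many switching constraints arise by discretizing such problems. Their stationarity theory is developed in [2, 3]. Jennane, Kalmoun and Lafhim [1] studied M-stationarity for nonsmooth multiobjective versions with infinitely many inequalities, while keeping the number of switching constraints finite. Two questions remain about the problem that is being discretized. Does M-stationarity survive when the switching constraints themselves form a continuum? Does a solution have a finite switching pattern at all? The second question matters already for inequality constraints: finiteness of the junction set is a hypothesis of second-order theory and shooting methods [6], and it can fail for polynomial data [7].

We answer both questions under the assumptions (A1) and (A2) of Section 2, that is, analyticity, strong convexity with quadratic growth, and first-order linear independence.

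- Every local weak efficient solution is weakly stationary and satisfies an energy balance (Theorem 3.1). We call this *balanced stationarity*. M-stationarity fails at every simple switch made with nonzero speed (Corollary 5.1).
- Every balanced stationary point is piecewise analytic, with finitely many switches (Theorems 4.1 and 5.1). No strict complementarity, transversality of the switches, or minimality is assumed.

The same results hold for complementarity, vanishing, either-or and cardinality constraints.

Finite switching is usually derived from analyticity of a switching function, as in [8]. That is not available here, because the adjoint arc jumps on the unknown switching set. The closest results we know concern obstacles. Albrecht and Berg [9] treated geodesics around one analytic obstacle. Percivale [10] and Ballard [11] proved uniqueness for analytic impact problems, and Ballard deduced that elastic impacts do not accumulate. These arguments use the sign of the constraint reaction. Switching multipliers have no sign, and the corresponding Cauchy problem can have a continuum of solutions (Example 5.1). For force-free motion, see [12] on non-deterministic billiards and [13] on semi-dispersing billiards in normed spaces.

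Three ideas are borrowed. The energy balance is the classical du Bois-Reymond condition, which appears as a reflection law for segregated states in [14]. The functional in Lemma 4.6 is modelled on that of Weiss [15]. The vector field in Lemma 2.2 is a logarithmically averaged relative of Graf's field [16]. The main difficulty is that the forces acting on different constraints vanish to different orders, which destroys the monotonicity of the Weiss functional. Lemma 4.5 restores it.

Section 2 fixes the assumptions and the stationarity concepts. Section 3 contains the multiplier rule, and Section 4 the finiteness theorem. Consequences and examples follow in Section 5, and Section 6 concludes.

## 2. PRELIMINARIES

A feasible point $(\bar x,\bar v)$ is a *local weak efficient solution* if no feasible point near it in $H^1\times L^2$ makes every $f_j$ strictly smaller. We write $\partial_C$ for the Clarke subdifferential [17] and $\nabla$ for the gradient in $x$. A function on $T$ is *piecewise analytic* if, on each interval of some finite partition, it agrees almost everywhere with a function analytic near the closure of that interval.

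Let $c_1,\dots,c_r$ be the distinct scalar functions occurring in $g,h,G,H$. The only property of the constraints that we use is that feasibility at time $t$ depends only on the signs ($-$, $0$ or $+$) of the numbers $c_i(t,x(t))$. Our assumptions are as follows.

**(A1)** The functions $b,B,c_i$ are analytic near $T\times\mathbb R^n$, and each $L_j$ is analytic for $(t,x)$ in such a neighbourhood and all $v$. Locally uniformly in $(t,x)$, there are $\kappa,C>0$ with

$$\kappa I\preceq\partial_v^2L_j\preceq CI,\qquad |\partial_tL_j|+|\nabla L_j|\le C(1+|v|^2).$$

**(A2)** For each $t\in T$, the vectors $B^{\top}\nabla c_i$ with $c_i=0$, all evaluated at $(t,\bar x(t))$, are linearly independent.

In the model case the $c_i$ are the components of $u$, so (A2) is automatic.

**Definition 2.1.** A pair $(x,p)\in H^1\times L^2$ is a *balanced arc* of a Hamiltonian $\mathcal H(t,x,p)$ if there are $\mu_i\in H^{-1}(0,1)$ such that, as distributions on $(0,1)$,

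$$\dot x=\mathcal H_p,\qquad \dot p=-\mathcal H_x+\sum_i\mu_i\nabla c_i,\qquad c_i\mu_i=0\quad(1\le i\le r),\tag{2.1}$$

$$\frac{d}{dt}\mathcal H=\mathcal H_t-\sum_i\mu_i\,\partial_tc_i.\tag{2.2}$$

All functions are evaluated along the arc. The products make sense because $H^1$ is an algebra. Note that $\mu_i$ vanishes on the open set where $c_i\ne0$.

For $\lambda\in\mathbb R^m_+$ with $\sum_j\lambda_j=1$, put

$$\mathcal H^\lambda(t,x,p)=\max_v\Big\{p\cdot(b+Bv)-\sum_j\lambda_jL_j(t,x,v)\Big\}.\tag{2.3}$$

Let $X=\{\phi\in H^1(T):\phi(0)=0\}$.

**Definition 2.2.** A feasible point $(\bar x,\bar v)$ is *W-stationary* if there are such a $\lambda$, a function $p\in L^2$, multipliers $\mu_i\in X^*$ and $\xi\in\sum_j\lambda_j\partial_C\varphi_j(\bar x(1))$ such that $\bar v$ attains the maximum in (2.3), $c_i\mu_i=0$ for all $i$, and

$$\int_0^1(p\cdot\dot\phi-\mathcal H^\lambda_x\cdot\phi)\,dt+\sum_i\mu_i(\nabla c_i\cdot\phi)+\xi\cdot\phi(1)=0,\quad\forall\phi\in X^n.\tag{2.4}$$

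These conditions imply (2.1) for $\mathcal H^\lambda$. The point is *balanced stationary* if (2.2) holds as well. It is *M-stationary* if it is W-stationary with measures as multipliers, and those of each switching pair satisfy $\mu_i^G(\{t\})\,\mu_i^H(\{t\})=0$ for all $t$.

We impose the M-condition only on atoms, so our negative result also applies to any stronger version of it.

The following standard rule results from Lyusternik's theorem, the Hahn–Banach theorem and the closed range theorem.

**Lemma 2.1.** *Let $\Gamma,\Theta$ be $C^1$ maps between Banach spaces and let $\Phi$ be locally Lipschitz. If $\bar w$ locally minimizes $\Phi\circ\Gamma$ subject to $\Theta=0$, and $\Theta'(\bar w)$ is onto, then $\Gamma'(\bar w)^*\xi+\Theta'(\bar w)^*\mu=0$ for some $\xi\in\partial_C\Phi(\Gamma(\bar w))$ and some $\mu$.*

We also need a truncation that is almost monotone for a non-diagonal inner product.

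**Lemma 2.2.** *Let $\langle\cdot,\cdot\rangle$ be an inner product on $\mathbb R^q$ with norm $\|\cdot\|$, and let $\varepsilon>0$. There is a Lipschitz, positively homogeneous map $\mathcal Y:\mathbb R^q\times[0,\infty)\to\mathbb R^q$ such that*

(i) *$\mathcal Y_i(z,a)=z_i$ whenever $|z_i|\le a$;*

(ii) *$|\mathcal Y(z,a)|\le Ca$;*

(iii) *$\langle\mathcal Y(z,a)-\mathcal Y(z',a),z-z'\rangle\ge-\varepsilon\|z-z'\|^2$.*

*Proof.* Let $\Pi(z,s)$ be the $\langle\cdot,\cdot\rangle$-orthogonal projection onto the span of the coordinate vectors $e_i$ with $|z_i|>s$. For large $\Lambda$, put $\mathcal Y(z,0)=0$ and

$$\mathcal Y(z,a)=\frac1{\log\Lambda}\int_a^{\Lambda a}(I-\Pi(z,s))z\,\frac{ds}{s}.$$

Homogeneity and (i) are immediate. The operator $I-\Pi(z,s)$ annihilates the coordinates of $z$ that exceed $s$ in modulus, so $|(I-\Pi(z,s))z|\le C_0s$ with $C_0$ independent of $\Lambda$. This gives (ii) and Lipschitz continuity in $a$.

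If $|z-z'|\le a$, write $\mathcal Y(z,a)-\mathcal Y(z',a)$ as

$$\frac1{\log\Lambda}\int_a^{\Lambda a}(I-\Pi(z,s))(z-z')\frac{ds}s+\frac1{\log\Lambda}\int_a^{\Lambda a}(\Pi(z',s)-\Pi(z,s))z'\frac{ds}s.$$

The first term is an average of orthogonal projections of $z-z'$. In the second, the vector $(\Pi(z',s)-\Pi(z,s))z'$ is $O(s)$. It vanishes unless $s$ lies between $|z_i|$ and $|z_i'|$ for some $i$. The second term is therefore $O(|z-z'|/\log\Lambda)$, uniformly in $\Lambda$. This proves (iii) and Lipschitz continuity in $z$ for nearby points. Subdividing a segment gives the general case. □

## 3. BALANCED STATIONARITY OF WEAK EFFICIENT SOLUTIONS

The surrogate problem of [1] freezes one branch of each switching constraint. We freeze the order in which the sign patterns occur, but let their timing vary. Put $\bar c_i(s)=c_i(s,\bar x(s))$ and consider

$$
\begin{cases}
\min & \displaystyle\max_j\Big\{\varphi_j(x(1))+\int_0^1L_j(\tau,x,v)\dot\tau\,ds-f_j(\bar x,\bar v)\Big\},\\
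\text{s.t.} & \dot x-\dot\tau\,\big(b(\tau,x)+B(\tau,x)v\big)=0,\\
& c_i(\tau,x)-(1+\sigma_i)\bar c_i=0,\quad 1\le i\le r.
\end{cases}\tag{3.1}
$$

The unknowns are $x\in x_0+X^n$, $v\in L^2$, $\sigma\in X^r$, and $\tau\in C^1(T)$ with $\tau(0)=0$, $\tau(1)=1$.

**Theorem 3.1.** *Under (A1) and (A2), every local weak efficient solution $(\bar x,\bar v)$ of (1.1) is balanced stationary.*

*Proof.* Let $(\tau,x,v,\sigma)$ be feasible for (3.1) and close to $(\mathrm{id},\bar x,\bar v,0)$. Then $\dot\tau>0$ and $1+\sigma_i>0$. Hence $(x\circ\tau^{-1},v\circ\tau^{-1})$ is feasible for (1.1) and close to $(\bar x,\bar v)$. It follows that $(\mathrm{id},\bar x,\bar v,0)$ is a local minimizer of (3.1).

By (A1), the integrals in (3.1) are $C^1$, and so is the constraint map into $L^2\times X^r$. We show that its derivative is onto, without varying $\tau$. Let $N(s)$ be the matrix with rows $\nabla c_i$, let $\Delta=\operatorname{diag}(\bar c_i)$, and let $\mathsf A=\partial_x(b+B\bar v)\in L^2$. Given $(\alpha_1,\alpha_2)\in L^2\times X^r$, we must solve

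$$\delta\dot x=\mathsf A\,\delta x+B\,\delta v+\alpha_1,\qquad N\delta x-\Delta\sigma=\alpha_2.$$

The second equation is equivalent to its derivative,

$$NB\,\delta v-\Delta\dot\sigma=\dot\alpha_2-N\alpha_1-(\dot N+N\mathsf A)\delta x+\dot\Delta\sigma.$$

By (A2), the continuous matrix $[NB,\,-\Delta]$ has full row rank, so it has a continuous right inverse. Use this inverse to express $(\delta v,\dot\sigma)$ through the right-hand side. What remains is a linear differential equation for $(\delta x,\sigma)$ with $L^2$ coefficients and zero initial value. It has a solution in $H^1$.

Lemma 2.1 and Clarke's rule for a maximum now give $\lambda,\xi,p,\mu$ such that, with $L=\sum_j\lambda_jL_j$, the functional

$$\xi\cdot x(1)+\int_0^1\big[L\dot\tau+p\cdot(\dot x-\dot\tau(b+Bv))\big]ds+\sum_i\mu_i\big(c_i(\tau,x)-(1+\sigma_i)\bar c_i\big)$$

is stationary. Varying $v$ gives $L_v=B^\top p$, so $\bar v$ attains the maximum in (2.3). Varying $\sigma$ gives $\bar c_i\mu_i=0$. Varying $x$ gives (2.4), and varying $\tau$ gives (2.2). □

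M-stationarity cannot be added to the conclusion, even for linear-quadratic data.

**Example 3.1.** Minimize $\frac12\int_0^1|v|^2dt-3x_2(1)$ subject to $\dot x=v$, $x(0)=(1,0)$ and $x_1x_2=0$. An arc with $x_2(1)=0$ has nonnegative cost. An arc ending at $(0,s)$ costs at least $\frac12(1+|s|)^2-3s$. Hence the unique minimizer is

$$\bar x(t)=\big((1-3t)_+,\,(3t-1)_+\big).$$

Necessarily $p=\dot{\bar x}$, so $\mu^G=\mu^H=3\delta_{1/3}$. Both multipliers charge the only biactive point, and $\bar x$ is not M-stationary. The balance (2.2) says that $|p|$ is constant.

## 4. FINITENESS OF THE NUMBER OF SWITCHES

We now state the main result. It does not refer to an optimization problem.

**Theorem 4.1.** *Let $(x,p)$ be a balanced arc of $\mathcal H$, with $c_1,\dots,c_r$ analytic. For $t_0\in T$ let $Z=\{i:c_i(t_0,x(t_0))=0\}$. Suppose that each point $(t_0,x(t_0))$ has a neighbourhood $O$ such that $\mathcal H$ is analytic on $O\times\mathbb R^n$ and satisfies there, for some $\kappa,C>0$,*

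$$|\mathcal H_{pp}|\le C,\qquad|\mathcal H_t|+|\mathcal H_x|\le C(1+|p|^2),\qquad\big(\nabla c_i^\top\mathcal H_{pp}\nabla c_j\big)_{i,j\in Z}\succeq\kappa I.\tag{4.1}$$

*Then $x$ and $p$ are piecewise analytic.*

The hypotheses are invariant under the time reversal that replaces $\mathcal H$ by $\mathcal H(-t,x,-p)$. By compactness, it is enough to show that, on the right of a given $t_0<1$, the arc agrees with a function analytic near $t_0$. We translate $t_0$ to $0$.

In this section all statements concern sufficiently small $t>0$, and hold almost everywhere where appropriate. The constants $C,\kappa>0$ may change from line to line and are independent of $t$.

### 4.1. Reduction to a model system

Take $z=(c_i)_{i\in Z}$ as part of analytic coordinates $q=(y,z)$, with $x=\Psi(t,q)$. Introduce the momenta $(\eta,\zeta)=\Psi_q^\top p$ and the Hamiltonian $\mathcal H-p\cdot\Psi_t$, which we again call $\mathcal H$.

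The differential equations in (2.1) and (2.2) express stationarity of $\int(p\cdot dx-\mathcal H\,d\tau)+\sum_i\mu_i(c_i)$ under compactly supported variations of $(\tau,x,p)$ in $C^1\times H^1\times L^2$. The change of variables preserves this functional. Hence

$$\dot y=\mathcal H_\eta,\quad\dot\eta=-\mathcal H_y,\quad\dot z=\mathcal H_\zeta,\quad\dot\zeta=-\mathcal H_z+\mu,\quad\frac d{dt}\mathcal H=\mathcal H_t,\tag{4.2}$$

and $\mathcal H_{\zeta\zeta}\succeq\kappa I$. The functions $\eta$ and $\mathcal H$ have integrable derivatives, so they are bounded. Strong convexity then bounds $\zeta$. Consequently $y,\eta,z,\mathcal H$ are Lipschitz.

If some $z_i$ has no zero in an interval $(0,\varepsilon)$, then $\mu_i=0$ there, and we move the pair $(z_i,\zeta_i)$ into $w=(y,\eta)$. The function $w$ is still Lipschitz. We may thus assume that

$$\text{every component of }z\text{ has zeros accumulating at }0^+.\tag{4.3}$$

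If no component is left, $w$ solves an analytic differential equation and we are done.

Let $\beta(t,w,z)$ be the minimizer of $\mathcal H$ in $\zeta$, and $V(t,w,z)$ the minimum value. Both are analytic. Put

$$\pi=\zeta-\beta,\qquad K=\mathcal H-V,\qquad\ell(t)=\int_0^t|\dot z|\,ds.$$

Then $K$ is Lipschitz, and $K$, $|\pi|^2$, $|\dot z|^2$ are comparable. Let $\mathbb J$ be the skew matrix with $\dot w=\mathbb J\mathcal H_w$. Let $\bar w$ be the analytic solution of

$$\dot{\bar w}=\mathbb JV_w(t,\bar w,0),\qquad\bar w(0)=w(0^+).$$

**We shall prove that $z\equiv0$ near $0^+$.** This gives $w=\bar w$ and $\zeta=\beta(t,\bar w,0)$, and hence the theorem.

For each of the variables $o=t,w,z$, Taylor's formula and the identity $\mathcal H_\zeta(t,w,z,\beta)=0$ give

$$\mathcal H_o=V_o-\beta_o^\top\dot z+O(|\dot z|^2).$$

Put $\mathcal F=-V_z-\beta_t-\beta_w\mathbb JV_w$. From (4.2) we obtain $\dot\pi_i=\mathcal F_i+O(|\dot z|)$ where $z_i\ne0$. Since $\mathbb J$ is skew, we also obtain

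$$\dot K=\mathcal H_t-V_t-V_w\cdot\mathbb J\mathcal H_w-V_z\cdot\dot z=\mathcal F\cdot\dot z+O(|\dot z|^2).$$

Gronwall's inequality gives $|w-\bar w|+|z|\le C\ell$. Thus, with the analytic function $F(t)=\mathcal F(t,\bar w(t),0)$,

$$\dot\pi_i=F_i+O(|\dot z|+\ell)\ \text{ on }\{z_i\ne0\},\qquad\dot K=F\cdot\dot z+O\big(|\dot z|(|\dot z|+\ell)\big).\tag{4.4}$$

Call a Lipschitz function $\phi$ *admissible* if $\phi_i=0$ wherever $z_i=0$. For such $\phi$, the function $\phi\cdot\pi$ is Lipschitz, vanishes at $0$, and satisfies

$$\frac d{dt}(\phi\cdot\pi)=\dot\phi\cdot\pi+\phi\cdot F+O\big(|\phi|(|\dot z|+\ell)\big).\tag{4.5}$$

Indeed, $\phi_i\pi_i$ is uniformly Lipschitz on the components of $\{z_i\ne0\}$. It is bounded by a multiple of the distance to $\{z_i=0\}$, and $\dot\phi_i=0$ almost everywhere on that set.

**Lemma 4.1.** $K=O(t^2)$.

*Proof.* Let $\mathcal K(\pi)$ be $\mathcal H-V$ with $(t,w,z)$ frozen at time $0^+$. It is strongly convex, and

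$$\mathcal K(\pi(t))=K(0)+O(t),\qquad\dot z=\nabla\mathcal K(\pi)+O(t).$$

Suppose that $K(0)>0$. By (4.5), $z\cdot\pi=\int_0^t\dot z\cdot\pi\,ds+O(t^2)$. Convexity gives $\dot z\cdot\pi\ge K$, so $|z|\ge\kappa t$.

Fix $t$ and put $e=z(t)/|z(t)|$. Let $\pi_e$ maximize $e\cdot\pi$ on $\{\mathcal K\le K(0)\}$. Then $\nabla\mathcal K(\pi_e)=s_ee$ with $0<s_e\le C$. Convexity gives $\dot z(s)\cdot\pi(s)\ge\dot z(s)\cdot\pi_e-Cs$. After integration, this yields $e\cdot(\pi(t)-\pi_e)\ge-Ct$. By strong convexity,

$$\kappa|\pi(t)-\pi_e|^2\le\mathcal K(\pi(t))-K(0)-s_e\,e\cdot(\pi(t)-\pi_e)\le Ct.$$

Hence $\dot z=s_ee+O(t^{1/2})$, and the derivative of $z/|z|$ is $O(t^{-1/2})$. So $z/|z|$ converges to a unit vector, contradicting (4.3).

Therefore $K(0)=0$. Since $\dot K\le C\sqrt K$, the claim follows. □

Let $Q=\mathcal K''(0)^{-1}$ and $\langle z,z'\rangle=z\cdot Qz'$, with norm $\|\cdot\|$. By Lemma 4.1,

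$$\pi=Q\dot z+O(t|\dot z|),\qquad K=\tfrac12\|\dot z\|^2+O(t|\dot z|^2).\tag{4.6}$$

Lemma 2.2 will always be applied with this inner product.

### 4.2. Basic estimates

Let $k_i\in\{0,1,\dots,\infty\}$ be the order of vanishing of $F_i$ at $0$. By analyticity, $k_i=\infty$ means $F_i\equiv0$. For integers $j\ge0$ put

$$R_j=\{i:k_i\le j\},\qquad u_j=\sum_{i\in R_j}|z_i|,\qquad U_j=-\sum_{i\in R_j}F_iz_i.$$

Given an integer $k\ge0$, we write

$$U=U_k,\qquad E=K+U,\qquad A=\sum_{i\in R_k}t^{k_i}|z_i|,\qquad D(t)=\int_0^t(K+A)\,ds.$$

Set $\rho=0$ if $F_i\equiv0$ for all $i\notin R_k$, and $\rho=1$ otherwise. The function

$$\psi=\sum_{i\in R_k}\operatorname{sgn}(F_i)|z_i|e_i$$

is admissible, and $\psi\cdot F\ge\kappa A$. Note also that $\ell^2\le Ct\int_0^tK\,ds$.

**Lemma 4.2.** *For $0\le j\le k$,*

$$D(t)\le C\int_0^{2t}K\,ds,\tag{4.7}$$

$$t^{j/2}u_j(t)^{3/2}\le CD(t),\qquad t^{j/2}\operatorname{Var}_{[t,2t]}\big(u_j^{3/2}\big)\le CD(2t),\tag{4.8}$$

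$$t\dot E=kU-\sum_{j<k}U_j+O\big(tA+tK+t\ell^2+\rho\,t^{k+2}|\dot z|\big).\tag{4.9}$$

*Proof.* For (4.7), integrate (4.5) with $\phi(s)=\chi(s/t)\psi(s)$. Here $\chi\ge0$ is a Lipschitz cutoff equal to $1$ on $[0,1]$ and to $0$ beyond $2$.

Both $\frac d{ds}(s^{j/2}u_j^{3/2})$ and $s^{j/2}\frac d{ds}u_j^{3/2}$ are bounded in modulus by $CA^{1/2}(|\dot z|+\ell/s)$. The Cauchy–Schwarz and Hardy inequalities give (4.8).

Finally, $t\dot F_i=k_iF_i+O(t^{k_i+1})$ for $i\in R_k$, and

$$-\sum_{i\in R_k}k_iF_iz_i=kU-\sum_{j<k}U_j.$$

Together with (4.4), this gives (4.9). □

The next lemma expresses that a motion with small energy $E$ either stays very small or grows at the full rate allowed by the forces. For an exponent $\nu$ put

$$\bar D(t)=\sup_{0<s\le t}(t/s)^\nu D(s).$$

Since $t^{-\nu}\bar D$ is nondecreasing, $\int_0^t\bar D(s)\,ds/s\le\bar D(t)/\nu$.

**Lemma 4.3.** *For each $k$ there is $\varepsilon_0>0$ with the following property. Suppose that $2k+3\le\nu<\nu'$, that $D=o(t^\nu)$, and that*

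$$\int_0^tE\,ds\le\varepsilon_0\bar D(t)+C_1t^{\nu'}.\tag{4.10}$$

(i) *If $\nu'\le2k+5$, then $D=O(t^{\nu'})$.*

(ii) *If $C_1=\rho=0$, then $D\equiv0$ near $0$.*

*Proof.* Fix $t$ and put $a=\max_{[0,t]}u_k$. Then $a\le C\ell(t)$, and (4.8) gives $a\le Ct^{-k/3}\bar D(t)^{2/3}$.

On $[0,t]$, use (4.5) with $\phi=\mathcal Y(z,a)+\varepsilon\psi$. Here $\varepsilon$ is also the parameter of Lemma 2.2, and is fixed so small that $\dot\phi\cdot\pi\ge-K/2$. Since $\mathcal Y_i(z,a)=z_i$ for $i\in R_k$,

$$\frac d{ds}(\phi\cdot\pi)\ge\tfrac12K-E+\kappa A-Ca\big(|\dot z|+\ell+\rho s^{k+1}\big).$$

The last term integrates to at most $C\ell(t)^2+C\rho\,\ell(t)t^{k+2}$. Moreover $|\phi\cdot\pi|\le Ca\dot D^{1/2}$ and $\ell^2\le CtD$. By Young's inequality,

$$\kappa_0D\le\int_0^tE\,ds+Ct^{-k/3}\bar D^{2/3}\dot D^{1/2}+C\rho\,t^{2k+5},$$

where $\kappa_0>0$ does not depend on $\nu,\nu'$. Take $\varepsilon_0=\kappa_0/4$. Then

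$$D\le\tfrac14\bar D+Ct^{-k/3}\bar D^{2/3}\dot D^{1/2}+C_2t^{\nu'},$$

with $C_2=0$ in case (ii). On the open set $\Omega=\{D>\bar D/2,\ D>4C_2t^{\nu'}\}$ we deduce

$$\dot D\ge\kappa t^{2k/3}D^{2/3}\ge\nu'D/t,\tag{4.11}$$

where the second inequality uses $D=o(t^{2k+3})$.

Suppose that $D(t_1)>4C_2t_1^{\nu'}$ for arbitrarily small $t_1$. Let $t_2$ maximize $s^{-\nu}D(s)$ on $(0,t_1]$. Then $D(t_2)=\bar D(t_2)$ and $t_2\in\Omega$. As $t$ increases from $t_2$ within $\Omega$, both $t^{-\nu'}D$ and $t^{-\nu}D$ are nondecreasing by (4.11). So $D=\bar D$ persists, and $t$ cannot leave $\Omega$.

Integrating the first inequality of (4.11) over $[t_1,2t_1]$ gives $D(2t_1)\ge\kappa t_1^{2k+3}$. This contradicts $D=o(t^{2k+3})$. Hence $D\le4C_2t^{\nu'}$ near $0$. □

### 4.3. A corrected energy

For $\gamma\in\frac16\mathbb Z$ with $\gamma\ge2$, consider the property

$$\int_0^tK\,ds=O(t^{2\gamma-1}).\tag{$P_\gamma$}$$

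Throughout this subsection we assume $(P_\gamma)$ and put $k=\lfloor\gamma\rfloor-2$. Then $\ell=O(t^\gamma)$, and $D=O(t^{2\gamma-1})$ by (4.7).

The symbol $\mathcal N$ denotes any *negligible* function, meaning that

$$\int_0^t|\mathcal N|\,ds=O(t^{2\gamma-2/3}).$$

By dyadic summation, $\int_0^ts^{-\sigma}|\mathcal N|\,ds=O(t^{2\gamma-2/3-\sigma})$ whenever $\sigma<2\gamma-2/3$.

We want to remove the terms $U_j$, $j<k$, from (4.9). The corresponding coordinates may oscillate rapidly, so we first cover them by a slowly varying function.

**Lemma 4.4.** *For $0\le j<k$ there is a Lipschitz function $a\ge u_j$ such that $a=O(t^{\gamma+1/3})$ and $\dot a^2+t^{j+1}a$ is negligible.*

*Proof.* Write $u=u_j$ and $\vartheta(t)=t^{(j+3)/2}$. Since $j\le\gamma-3$, (4.8) gives

$$u^3=O(t^{4\gamma-2-j})=O(t^{3\gamma+1}).$$

Hence $\sqrt u\le\vartheta/2$ on some interval $[0,t_*]$. Define

$$\alpha(t)=\max_{0\le s\le t_*}\Big(\sqrt{u(s)}-|\vartheta(t)-\vartheta(s)|\Big),\qquad a=\alpha^2.$$

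Then $\alpha\ge\sqrt u$ and $|\dot\alpha|\le\dot\vartheta$, so $\dot a^2\le Ct^{j+1}a$. A maximizer $s$ satisfies $|\vartheta(t)-\vartheta(s)|\le\vartheta(s)/2$, so it lies in $[t/2,2t]$. Thus $a=O(t^{\gamma+1/3})$.

It remains to estimate $t^{j+1}a$. On $\{a=u\}$ it is at most $tA$, which is negligible.

Every maximizer $s$ satisfies $\alpha(s)=\sqrt{u(s)}$. On a component of $\{a>u\}$, therefore, $\alpha=\max(d_1-\vartheta,\,d_2+\vartheta)$ with constants $d_1,d_2$, one of which may be $-\infty$. In particular $|\dot\alpha|=\dot\vartheta$ there, and $\alpha$ is monotone or first decreases and then increases. If the component lies in $[t,2t]$, then $a=u$ at its ends, so the variation of $\alpha^3$ on it is at most that of $u^{3/2}$. At most two other components meet $[t,2t]$. By (4.8),

$$\int_{[t,2t]\cap\{a>u\}}s^{j+1}a\,ds\le Ct^{(j+1)/2}\Big(\operatorname{Var}_{[t,2t]}u^{3/2}+\max_{[t,2t]}\alpha^3\Big)\le Ct^{1/2}D(4t).$$

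This is $O(t^{2\gamma-1/2})$, and dyadic summation ends the proof. □

**Lemma 4.5.** *Let $\theta=0$, or let $\theta=\gamma$ with $\gamma$ an integer. Put $\omega=\dot z-\theta z/t$. For every $\varepsilon>0$ there is a locally Lipschitz function $\tilde E$ such that*

$$\tilde E=E+\mathcal N,\qquad t\,\frac{d\tilde E}{dt}\le kU+\varepsilon\|\omega\|^2+\mathcal N.\tag{4.12}$$

*Proof.* Fix $j<k$. Take $a$ from Lemma 4.4 and $\mathcal Y$ from Lemma 2.2 with a small parameter $\varepsilon'$. The function $Y=\mathcal Y(z,a)$ is admissible. Put

$$X_j=Y\cdot\pi-\theta\langle Y,z\rangle/t.$$

Since $|Y|\le Ca=O(t^{\gamma+1/3})$, the function $|Y|(|\dot z|/t+\ell/t^2)$ is negligible, and so is $X_j/t$. The function $t|\dot Y||\dot z|$ is also negligible, because $|\dot Y|\le C(|\dot z|+|\dot a|)$. As $Y_i=z_i$ for $i\in R_j$, we have $Y\cdot F=-U_j+O(t^{j+1}a)$. Hence (4.5) and (4.6) give

$$\dot X_j=\langle\dot Y,\omega\rangle-U_j+\mathcal N.$$

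By homogeneity, $t^{-\theta}Y=\mathcal Y(t^{-\theta}z,t^{-\theta}a)$. Apply Lemma 2.2(iii), and Lipschitz continuity in the second argument, to difference quotients of this identity. We obtain

$$\langle\dot Y-\theta Y/t,\omega\rangle\ge-\varepsilon'\|\omega\|^2-C(|\dot a|+a/t)\|\omega\|.$$

Both $\dot a^2$ and $a^2/t^2$ are negligible. Therefore

$$\dot X_j\ge-U_j-2\varepsilon'\|\omega\|^2+\mathcal N.\tag{4.13}$$

Define $\tilde E=E-t^{-1}\sum_{j<k}X_j$. In (4.9), the terms $tA$, $tK$ and $t\ell^2$ are negligible. If $\theta=\gamma=k+2$, so is $t^{k+2}|\dot z|$. If $\theta=0$, then

$$Ct^{k+2}|\dot z|\le\varepsilon'\|\omega\|^2+Ct^{2k+4},$$

and $t^{2k+4}$ is negligible because $\gamma\le k+2+\frac56$. Combining (4.9) with (4.13) gives (4.12) for $\varepsilon'=\varepsilon/(2k+1)$. □

**Lemma 4.6.** $D=o(t^{2k+3})$.

*Proof.* This is clear unless $\gamma=k+2$. In that case take $\theta=\gamma$ and $\varepsilon=1$ in Lemma 4.5. Put $P=z\cdot\pi$, $S=\|z\|^2$ and

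$$W=\tilde E-\gamma\frac Pt+\frac{\gamma(2\gamma-1)}2\,\frac S{t^2}.$$

By (4.5) and (4.6),

$$\dot P=2K-U+\mathcal N,\qquad\frac{\dot S}t=\frac{2P}t+\mathcal N,\qquad\|\omega\|^2=2K-2\gamma\frac Pt+\gamma^2\frac S{t^2}+\mathcal N.$$

Substituting these identities and $\tilde E=K+U+\mathcal N$, we find

$$t\dot W-(2\gamma-2)W=t\,\frac{d\tilde E}{dt}-kU-(2\gamma-1)\|\omega\|^2+\mathcal N\le-\|\omega\|^2+\mathcal N.$$

Since $\int_0^t|W|\,ds=O(t^{2\gamma-1})$, the function $t^{2-2\gamma}W$ is bounded along a sequence tending to $0$. Multiplying by $t^{1-2\gamma}$ and integrating, we conclude that

$$\int_{0}^{t_*}t^{1-2\gamma}\|\dot z-\gamma z/t\|^2\,dt<\infty\quad\text{for some }t_*>0.\tag{4.14}$$

Let $z^*=\lim t_n^{-\gamma}z(t_n)$, with $t_n\downarrow0$, be a limit point of the bounded curve $t^{-\gamma}z(t)$. By (4.14), $t_n^{-\gamma}z(t_ns)\to s^\gamma z^*$ in $H^1(1,2)$.

Suppose that $z_i^*\ne0$. Then $k_i\ge k$ by Lemma 4.4, and $z_i$ has no zero in $[t_n,2t_n]$ for large $n$. Passing to the limit in the first equation of (4.4) gives

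$$\gamma(\gamma-1)(Qz^*)_i=F_i^{(k)}(0)/k!.$$

As $Q$ is positive definite, $z^*$ is determined by its support. The set of limit points is thus finite. It is also connected, so $t^{-\gamma}z$ converges. By (4.3), the limit is $0$.

Together with (4.14), this gives $\int_0^tK\,ds=o(t^{2\gamma-1})$. The lemma follows from (4.7). □

### 4.4. Proof of Theorem 4.1

Property $(P_2)$ holds by Lemma 4.1. We show that $(P_\gamma)$ implies $(P_{\gamma+1/6})$.

Put $k=\lfloor\gamma\rfloor-2$, $\nu=2k+3$ and $\nu'=2\gamma-\frac23$. Then $\nu<\nu'\le2k+5$, and $D=o(t^\nu)$ by Lemma 4.6. Apply Lemma 4.5 with $\theta=0$. Since $U\le E$ and $\|\dot z\|^2\le3\dot D$,

$$\frac d{dt}(t^{-k}\tilde E)\le t^{-k-1}(3\varepsilon\dot D+\mathcal N).$$

We have $\int_0^t|\tilde E|\,ds=O(t^{2k+3})$, so $t^{-k}\tilde E\to0$ along a sequence tending to $0$. Integration by parts gives $\int_0^ts^{-k-1}\dot D\,ds\le2t^{-k-1}\bar D(t)$. Hence

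$$\tilde E\le6\varepsilon\bar D/t+Ct^{\nu'-1},\qquad\int_0^tE\,ds\le6\varepsilon\bar D+Ct^{\nu'}.$$

For $\varepsilon=\varepsilon_0/6$, Lemma 4.3(i) yields $D=O(t^{\nu'})$. This proves $(P_{\gamma+1/6})$.

Thus $(P_\gamma)$ holds for all $\gamma$. Now fix $k\ge0$ at least as large as every finite $k_i$, so that $\rho=0$. By (4.7), $D=o(t^\nu)$ for every $\nu$. From (4.9) we get $\dot E\le C(\dot D/t+D)$, and $E(0)=0$. For $\nu\ge2k+3$, integration by parts gives $E\le C'\bar D/t$ with $C'$ independent of $\nu$. Therefore

$$\int_0^tE\,ds\le\frac{C'}\nu\bar D.$$

Choose $\nu$ so large that $C'/\nu\le\varepsilon_0$. Lemma 4.3(ii) gives $D\equiv0$, and hence $z\equiv0$, near $0^+$. □

## 5. FINITE REDUCTION

We return to problem (1.1).

**Theorem 5.1.** *Assume (A1). Let $(\bar x,\bar v)$ satisfy (A2) and be a local weak efficient solution of (1.1), or merely a balanced stationary point. Then there are $0=t_0<\dots<t_N=1$ such that:*

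(i) *on each $(t_{\nu-1},t_\nu)$, the functions $\bar x,\bar v,p$ are analytic and extend analytically past both ends, and each $c_i(t,\bar x(t))$ is identically zero or nowhere zero;*

(ii) *each $\mu_i$ is the sum of a piecewise analytic density and atoms at the points $t_\nu$;*

(iii) *at each interior $t_\nu$, the atoms $\hat\mu_i=\mu_i(\{t_\nu\})$ and the one-sided limits satisfy*

$$p^+-p^-=\sum_i\hat\mu_i\nabla c_i,\qquad(\mathcal H^\lambda)^+-(\mathcal H^\lambda)^-=-\sum_i\hat\mu_i\,\partial_tc_i.$$

*Proof.* By Theorem 3.1, the point is balanced stationary in either case. Put $L=\sum_j\lambda_jL_j$. By (A1), the maximizer in (2.3) is analytic in $(t,x,p)$ and is $O(1+|p|)$. Moreover $\mathcal H^\lambda_{pp}=BL_{vv}^{-1}B^\top$. Thus (A1) and (A2) imply (4.1), and Theorem 4.1 applies.

Adding to the partition the finitely many isolated zeros of the $c_i$ gives (i). In local coordinates $\mu=\dot\zeta+\mathcal H_z$, by (4.2). This gives (ii) on $(0,1)$, and an element of $X^*$ is determined by its restriction to $(0,1)$ up to a multiple of $\delta_1$. Finally, (iii) is the atomic part of (2.1) and (2.2). □

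The stationarity system is therefore a boundary value problem with finitely many analytic arcs. For the model case of Section 1, this conclusion requires no hypothesis on the solution.

Call $t\in(0,1)$ a *simple switch* if only the two functions $G,H$ of one pair vanish at $t$, with $H\equiv0$ just before $t$ and $G\equiv0$ just after it. Let $\dot G^-$ and $\dot H^+$ be their one-sided derivatives along the arc.

**Corollary 5.1.** *In the setting of Theorem 5.1, at a simple switch either $\dot G^-=\dot H^+=0$ and both atoms vanish, or*

$$\hat\mu^G\dot G^-<0<\hat\mu^H\dot H^+.$$

*In the second case the multipliers violate the M-condition. If the $L_j$ are quadratic in $v$, then always $\hat\mu^G\dot G^-+\hat\mu^H\dot H^+=0$.*

*Proof.* Use the coordinates of (4.2) with $z=(G,H)$. The strictly convex function $\zeta\mapsto\mathcal H$ takes equal values at $\zeta^-$ and at $\zeta^+=\zeta^-+\hat\mu$. Its gradients at these points are $(\dot G^-,0)$ and $(0,\dot H^+)$. If $\hat\mu=0$, the two gradients coincide, so both vanish. Otherwise the slope along the segment is negative at $\zeta^-$ and positive at $\zeta^+$. For a quadratic function the two slopes are opposite. □

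The method also covers parabolic equations observed at the final time.

**Corollary 5.2.** *Let $\mathcal A$ generate an analytic semigroup on a Hilbert space, and let $\mathcal B$ be a linear map from $\mathbb R^n$ into that space. Add to (1.1) the equation $\dot y=\mathcal Ay+\mathcal Bx$, $y(0)=y_0$, and let the $\varphi_j$ be locally Lipschitz functions of $(x(1),y(1))$. Under (A1) and (A2), every local weak efficient solution $(\bar x,\bar v)$ is piecewise analytic on $[0,t_*]$ for each $t_*<1$.*

*Proof.* In (3.1), require $\tau(s)=s$ for $s\ge t_*$. Then

$$y(1)=e^{\mathcal A}y_0+\int_0^1e^{(1-\tau)\mathcal A}\mathcal Bx\,\dot\tau\,ds$$

is a $C^1$ function of the unknowns. The proof of Theorem 3.1 gives a subgradient $(\xi,\xi')$ and a balanced arc on $(0,t_*)$ for the running cost $\sum_j\lambda_jL_j+(\xi',e^{(1-t)\mathcal A}\mathcal Bx)$. This cost is analytic for $t<1$, so Theorem 4.1 applies on $[0,t_*]$. □

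We end with examples on the role of the hypotheses.

**Example 5.1.** Minimize $\int_0^1(\frac12|v|^2-x_1-x_2)\,dt$ subject to $\dot x=v$, $x(0)=0$ and $x_1x_2=0$. Divide $(0,1]$ into consecutive intervals. On each interval $[s,s']$, let one component of $x$ equal $\frac12(t-s)(s'-t)$ and the other vanish, alternating between the two components.

Every such arc is W-stationary, with $\mu_i=\ddot x_i+1$ on $(0,1)$ and a suitable atom at $1$. Dyadic intervals give infinitely many switches, so the balance (2.2) cannot be omitted. With $N$ equal intervals the arc is balanced, so no bound on the number of switches holds for all balanced stationary points.

For every $s\in(0,1)$, the function $x=(-\frac12(t-s)_+^2,0)$ with $p=\dot x$ is a balanced arc of the same Hamiltonian. All these arcs have zero initial data.

**Example 5.2.** Let $x^d$ be a $C^\infty$ curve in $\{x_1x_2=0\}$ with $x^d(0)=0$ and infinitely many alternating bumps. It is the unique minimizer of $\int_0^1|v-\dot x^d|^2dt$ under the constraints of Example 5.1. Hence analyticity cannot be replaced by smoothness.

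**Remark 5.1.** Some condition like (A2) is also needed. Robbins [7] found accumulating junctions for polynomial data with a third-order state constraint, for which $B^\top\nabla c=0$.

## 6. CONCLUSION

For a continuum of switching constraints, M-stationarity is not a necessary condition. Under (A1) and (A2) it is replaced by balanced stationarity, and this first-order condition alone forces a finite switching pattern with analytic arcs. Terminal constraints are covered whenever they can be exactly penalized through the $\varphi_j$. We have not treated abnormal terminal constraints, parabolic problems with observation distributed in time, or switching constraints over multidimensional domains.
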